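# A Depth-Free Lipschitz Bound and Linear-Size Pruning for Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning guarantees rest on bounds on how far a network's function moves when its weights change. The usual bounds either add up the errors of the layers or, like the $\ell^1$-path-metric, charge every deleted path in full. We prove a Lipschitz bound that does neither: it depends only on the *largest* of the distances between corresponding layers, measured in a hyperbolic sense. We deduce that every ReLU network with $N$ neurons has a reweighted sub-network with $O(N/\varepsilon^2)$ weights whose error is at most $\varepsilon$ times the path-norm, uniformly over bounded inputs. The construction uses no data, the constant does not depend on the depth, and the order $N/\varepsilon^2$ is optimal. Pruning can also respect weight sharing. Convolutional networks with bounded kernels, and recurrent networks with finite path-norm, need only $O(1/\varepsilon^2)$ parameters per channel, whatever the image size or sequence length. For full-size kernels over any finite group, a polylogarithmic factor more is enough.

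## 1 Introduction

A basic question about a neural network is how many of its weights are needed to keep its function. Given parameters $\theta$ with realization $R_\theta$, one looks for sparse parameters $\theta'$ such that

$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le\varepsilon\,\|\Phi(\theta)\|_1\max(\|x\|_\infty,1)\quad\text{for every }x.\tag{1}$$

Here $\Phi(\theta)$ is the path-lifting, the vector of products of weights along paths, and the path-norm $\|\Phi(\theta)\|_1$ sets a rescaling-invariant scale. Gonon, Brisebarre, Riccietti and Gribonval [1] proved that ReLU networks on a directed acyclic graph (DAG) satisfy

$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le\|\Phi(\theta)-\Phi(\theta')\|_1\max(\|x\|_\infty,1)\tag{2}$$

whenever $\theta_i\theta'_i\ge0$ for all $i$. They derived from (2) a pruning score, the path-magnitude. They also asked for sharper bounds, and for pruning methods that account for the dependencies between weights.

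Two obstacles prevent existing tools from giving the best sparsity in (1).

- **The path-metric sees no compensation between weights.** On a dense layer with equal weights, (2) cannot certify the removal of more than a fraction $\varepsilon$ of them, however the others are adjusted.
- **Sampling and spectral bounds pay for the depth.** With $L$ layers of equal width and $N$ neurons, path sampling [3, 4] gives $O(L^2N/\varepsilon^2)$ weights, and controls only the mean square error over an input distribution. Adding up spectral errors over the layers costs the same factor $L^2$.

**Main contribution.** We show that (1) can always be achieved with $O(1/\varepsilon^2)$ weights per neuron on average, at any depth, and that this is optimal. The pruned network keeps the signs, the path-norm and the weight sharing of the original (Table 1). The key step is a Lipschitz bound in which the contributions of all hidden neurons cancel (Theorem 4.1). The path-magnitudes of [1] form a flow, and this flow supplies the geometry in which the cancellation takes place.

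*Table 1. Free parameters before and after pruning. The number $c$ counts all channels of the network.*

| Network | Before | After |
|---|---|---|
| ReLU DAG with $N$ neurons | $O(N^2)$ | $O(N/\varepsilon^2)$ |
| Convolutional, kernels with $K$ taps | $O(Kc^2)$ | $O(Kc/\varepsilon^2)$ |
| Recurrent or equilibrium | $O(c^2)$ | $O(c/\varepsilon^2)$ |
| Full kernels over a group of order $g$ | $O(gc^2)$ | $O(c\log^8(cg)/\varepsilon^2)$ |

**Plan.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the Lipschitz bound. Section 5 gives the pruning theorems, their optimality, and a consequence for quantization. Complete proofs are in the appendices. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Related Work

### 2.1 Parameter-space bounds and provable pruning

**(i) Lipschitz bounds.** The bounds of [5, 6] are sums over layers. The bound (2) is rescaling-invariant and covers the DAG model of [2]. Our proof is an energy balance in the style of dissipative systems [7], with one multiplier per neuron as in [8].

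**(ii) Pruning.** Barron and Klusowski [3] read the normalized path-lifting as a Markov chain and sample from it; see also [4]. Data-independent neuron pruning is studied in [9], and spectral sparsification of individual layers in [10]. The path-magnitude is also the SynFlow score, whose conservation law is due to Tanaka et al. [11]. To our knowledge, no earlier result gives (1) with a linear number of weights at arbitrary depth, with or without weight sharing.

### 2.2 Relation to graph sparsification

Undirected graphs have spectral sparsifiers with $O(n/\varepsilon^2)$ edges [12]. Peng, Sachdeva, Zhang and Zhao recently proved the same for Eulerian directed graphs [13]. We need the stronger *singular value approximation* of Ahmadinejad et al. [14]. They showed that its error does not grow under products of matrices, and Theorem 4.1 is a nonlinear counterpart of that fact.

The published sparsifiers we know for this notion have $O(n\log^5n/\varepsilon^2)$ edges [15], or $O(n\log n/\varepsilon^2)$ for unweighted graphs [16], and need not respect symmetries. We therefore prove the two versions we use (Proposition 5.3).

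- The linear-size version combines barrier-guided partial coloring [12, 15, 17] with effective resistance clusters and tree routing, as used for Eulerian graphs in [18]. Resistance partitions also underlie [13].
- The equivariant version uses short cycles [19], bundles of spanners [20], and the counting of monotone walks [21]. Undirected Cayley graphs are treated in [22].

## 3 Networks with Shared Weights and Their Path Flow

### 3.1 The model

To express weight sharing, we let a unit carry a whole signal, such as an image or a time series.

**Definition 3.1.** An *architecture* consists of a Euclidean space $\mathcal H$, a finite set of *channels* $V=V_{\rm in}\sqcup V_{\rm hid}\sqcup V_{\rm out}$, and a finite set $J$ of *ports*. Each port $j$ reads a channel $u(j)\notin V_{\rm out}$ through a 1-Lipschitz map $\rho_j:\mathcal H\to\mathcal H$ with $\rho_j(0)=0$. The *size* of the architecture is $n=|V|+|J|$. Given parameters $\theta\in\mathbb R^{(V\setminus V_{\rm in})\times J}$ and an input $x\in\mathcal H^{V_{\rm in}}$, the signals are defined by

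$$z_v=x_v\quad(v\in V_{\rm in}),\qquad z_v=\sum_{j}\theta_{vj}\,\rho_j(z_{u(j)})\quad(v\notin V_{\rm in}).\tag{3}$$

The realization is $R_\theta(x)=(z_v)_{v\in V_{\rm out}}$.

We call $\theta$ *stable* if the matrix $\mathsf A_{vu}=\sum_{j:u(j)=u}|\theta_{vj}|$, with zero rows at the inputs, has spectral radius less than one. This always holds for acyclic networks. For stable $\theta$, a power of the update in (3) is a strict contraction, so (3) has a unique solution.

We write $\|x\|_\infty=\max_u\|x_u\|$ and $\|y\|_1=\sum_v\|y_v\|$. Biases are weights from a constant input of norm one, which we count in $\|x\|_\infty$. Signals of smaller dimension are padded with zeros.

**Examples.**

- *ReLU DAGs.* Each neuron is a scalar channel with at most one port, so $n=O(N)$. A pooling neuron of [1] with $K$ antecedents costs $O(K)$ more: collect its arguments in an $\mathbb R^K$-valued channel, and read that channel through the pooling map with weight one. The path-norm is unchanged.
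- *Convolutional networks.* A channel is a feature map with the root-mean-square norm. It has one port for each kernel offset, namely the activation followed by a shift. The entries of $\theta$ are the shared kernel coefficients. A stride or pooling map with Lipschitz constant $\ell>1$ is divided by $\ell$, and the weights reading it are multiplied by $\ell$.
- *Recurrent and equilibrium networks.* The graph has cycles. For a recurrent network a channel is a time series, and a recurrent port is the activation followed by a delay.

### 3.2 Path-magnitudes form a flow

Paths are taken in the graph of channels, where the weight $\theta_{vj}$ is an edge from $u(j)$ to $v$. They may repeat channels. The path-lifting $\Phi(\theta)$ lists the products of weights along the paths from inputs to outputs.

Let $\alpha_v$ be the sum of the absolute products over the paths from an input to $v$. Let $\beta_v$ be the same sum over the paths from $v$ to an output. For stable $\theta$, these are the unique solutions of

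$$\alpha_v=\sum_u\mathsf A_{vu}\alpha_u\quad(v\notin V_{\rm in}),\qquad\beta_u=\sum_v\beta_v\mathsf A_{vu}\quad(u\notin V_{\rm out}),\tag{4}$$

with $\alpha=1$ on $V_{\rm in}$ and $\beta=1$ on $V_{\rm out}$. Define

$$F_{vj}=\beta_v|\theta_{vj}|\alpha_{u(j)},\qquad\pi_v=\alpha_v\beta_v,\qquad\pi_j=\sum_vF_{vj}.$$

On a DAG, $F_{vj}$ is the path-magnitude of [1]. These quantities are invariant under positive rescalings of hidden channels. By (4) they obey the conservation laws

$$\sum_jF_{vj}=\pi_v,\qquad\sum_{j:u(j)=u}\pi_j=\pi_u,\qquad\sum_{V_{\rm in}}\pi_u=\sum_{V_{\rm out}}\pi_v=\|\Phi(\theta)\|_1,\tag{5}$$

where $v\notin V_{\rm in}$ in the first identity and $u\notin V_{\rm out}$ in the second. Weights with $F_{vj}=0$ do not affect $R_\theta$. We set them to zero and discard the channels and ports with $\pi=0$.

## 4 A Depth-Free Lipschitz Bound

Call a matrix a *contraction* if its spectral norm is at most one. For contractions $P,P'$, let $\delta(P,P')$ be the least $\delta$ such that

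$$|\langle y,(P-P')g\rangle|\le\delta\sqrt{\|g\|^2-\|Pg\|^2}\,\sqrt{\|y\|^2-\|P'^\top y\|^2}\quad\text{for all }g,y,\tag{6}$$

and let it be $+\infty$ if there is none. This is a variant of the notion in [14], where both square roots involve the same matrix. For scalars, $\delta(p,p')=|p-p'|/\sqrt{(1-p^2)(1-p'^2)}$, the hyperbolic sine of the Poincaré distance. For block-diagonal matrices, Cauchy–Schwarz shows that $\delta$ is the **maximum** over the blocks.

A *gauge* is a family of positive numbers $\lambda_v,\lambda_j$ with $\sum_{j:u(j)=u}\lambda_j\le\lambda_u$ for every $u$. It turns $\theta$ into the matrix $P^\lambda(\theta)_{vj}=\sqrt{\lambda_v/\lambda_j}\,\theta_{vj}$. For a layered network this matrix has one block per layer.

**Theorem 4.1.** *Let $\theta,\theta'$ be stable. Let $\lambda$ be a gauge for which $P^\lambda(\theta)$ and $P^\lambda(\theta')$ are contractions, with $\delta=\delta(P^\lambda(\theta),P^\lambda(\theta'))$ finite. Then for every input $x$,*

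$$\sum_{v\in V_{\rm out}}\lambda_v\|R_\theta(x)_v-R_{\theta'}(x)_v\|^2\le\delta^2\Big(\sum_{u\in V_{\rm in}}\lambda_u\|x_u\|^2-\sum_{v\in V_{\rm out}}\lambda_v\|R_\theta(x)_v\|^2\Big).\tag{7}$$

There is no assumption on signs. Equality holds for a single linear edge with $\lambda\equiv1$, $|\theta|<1$ and $\theta'=0$.

### 4.1 The rescaling-invariant form

The path flow provides a canonical gauge, $\lambda_v=\beta_v/\alpha_v$ and $\lambda_j=\pi_j/\alpha_{u(j)}^2$. In this gauge the weights become

$$P(\theta)_{vj}=\operatorname{sgn}(\theta_{vj})\,\frac{F_{vj}}{\sqrt{\pi_v\pi_j}}.$$

This matrix is rescaling-invariant, and it is always a contraction (Appendix A).

**Corollary 4.2.** *Let stable parameters $\theta,\theta'$ have the same values of $\pi$ on channels and ports. Assume that they have the same $\alpha$, or that the maps $\rho_j$ are positively homogeneous. If $\delta=\delta(P(\theta),P(\theta'))$ is finite, then*

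$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le\delta\Big(\|\Phi(\theta)\|_1\sum_{u\in V_{\rm in}}\pi_u\|x_u\|^2\Big)^{1/2}\le\delta\,\|\Phi(\theta)\|_1\|x\|_\infty.$$

### 4.2 Comparison with previous Lipschitz bounds

Theorem 4.1 recovers the usual sum over layers [5], up to a constant.

**Lemma 4.3.** *Consider two fully-connected networks without biases, whose layers $M_\ell,M'_\ell$ have spectral norms at most $r_\ell>0$. For a suitable gauge, (7) implies*

$$\|R_\theta(x)-R_{\theta'}(x)\|_2\le\frac e2\Big(\prod_\ell r_\ell\Big)\sum_\ell\frac{\|M_\ell-M'_\ell\|}{r_\ell}\,\|x\|_2.$$

The gain can be unbounded. Take $L$ layers of width $W$ with all weights equal to $1/W$. Replace each by the normalized adjacency matrix of a simple $k$-regular bipartite graph with second singular value $\mu<1$.

- The path-metric is $2(1-(k/W)^L)\|\Phi(\theta)\|_1$, so (2) says nothing useful.
- The sum over layers is $L\mu$.
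- Splitting $g$ and $y$ in (6) into constant and mean-zero parts gives $\delta\le\mu/\sqrt{1-\mu^2}$, for every $L$.

Corollary 4.2 does not subsume (2), which also applies when $\pi$ changes. We use both in Section 5.3.

### 4.3 Proof sketch of Theorem 4.1 (full proof in Appendix A)

Inequality (6) implies that the weights can increase the squared error only by $\delta^2$ times the energy they dissipate. Activations increase neither error nor energy. We apply this once, to the matrix of all weights. Each hidden channel then appears on both sides and cancels. What remains is the total dissipated energy, which is at most the energy of the input.

## 5 Linear-Size Pruning

### 5.1 Main results

**Theorem 5.1.** *Let $\theta$ be stable parameters on an architecture of size $n$, and let $\varepsilon\in(0,1)$. There is a multiplier $s\ge0$ with at most $Cn/\varepsilon^2$ non-zero entries such that $\theta'=s\odot\theta$ is stable, $\|\Phi(\theta')\|_1=\|\Phi(\theta)\|_1$, and*

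$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le\varepsilon\,\|\Phi(\theta)\|_1\|x\|_\infty\quad\text{for every }x.$$

*The multiplier depends on $\theta$ only through its signs and path-magnitudes. It does not depend on $\mathcal H$ or on the maps $\rho_j$.*

One multiplier therefore serves all rescalings of $\theta$, all image sizes, all sequence lengths, and all 1-Lipschitz activations that vanish at zero. The proof preserves every $\pi_j$. Hence a weight that is alone in reading its port, such as a fixed skip connection, is unchanged.

Theorem 5.1 counts one port per kernel offset, which is wasteful for long kernels. In that case we regard each neuron as a channel and treat sharing as a symmetry. Say that a finite group $\Gamma$ *acts on the network* if:

- it acts freely on $V$ and on $J$, and preserves $V_{\rm in}$ and $V_{\rm out}$;
- $u(\gamma j)=\gamma u(j)$ and $\theta_{\gamma v,\gamma j}=\theta_{vj}$ for all $\gamma\in\Gamma$.

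Circular convolutions and group convolutions are examples. The free parameters are the orbits of weights.

**Theorem 5.2.** *If $\Gamma$ acts on the network, the conclusions of Theorem 5.1 hold with a $\Gamma$-invariant multiplier that has at most $Cn\log^8(n)/\varepsilon^2$ non-zero entries. Thus $\theta'$ has at most $C(n/|\Gamma|)\log^8(n)/\varepsilon^2$ non-zero free parameters.*

### 5.2 Why reweighting is needed, and optimality

Consider the network with one hidden layer

$$R_\theta(x,y)=\sum_{j=1}^h\operatorname{ReLU}\Big(y_j+\frac1k\sum_{i=1}^kx_i\Big),\qquad\|\Phi(\theta)\|_1=2h.\tag{8}$$

A binary mask that deletes half of the weights $1/k$ has error at least $\|\Phi(\theta)\|_1/4$ at the all-ones input. So Theorem 5.1 would be false without reweighting. The same example shows that its order is optimal.

**Theorem 5.4.**

*(a) Let $\varepsilon\le1/12$ and $N\ge\varepsilon^{-2}$. There is a network of the form (8), with at most $N$ neurons, for which every $\theta'$ that is supported on the support of $\theta$ and satisfies (1) has at least $N/(C\varepsilon^2)$ non-zero weights.*

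*(b) For $\Gamma=(\mathbb Z/2)^d$, there is a convolution with one input and one output feature map for which every invariant approximation with $\varepsilon<1/2$ has at least $\log_2|\Gamma|$ non-zero free parameters.*

Part (b) shows that some logarithmic factor is necessary in Theorem 5.2.

### 5.3 Implication for quantization and covering numbers

Fix the input and output dimensions. Let $\mathcal F_N$ be the class of functions on $[-1,1]^{d_{\rm in}}$ realized with path-norm at most one by DAGs of ReLU and identity neurons, with at most $N$ neurons including inputs and outputs. Let $\mathcal N(\varepsilon)$ be its covering number for the distance $\sup_x\|f(x)-f'(x)\|_1$.

**Corollary 5.5.** *For $\varepsilon\in(0,1)$ we have $\log\mathcal N(\varepsilon)\le CN\varepsilon^{-2}\log(N/\varepsilon)$. If $d_{\rm in}=d_{\rm out}=\lfloor N/2\rfloor$ and $N^{-1/4}\le\varepsilon\le1/5$, this is sharp up to a constant factor.*

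In that range, pruning followed by rounding uses the optimal number of bits among all compression schemes, up to a constant. The bound involves the number of neurons rather than the number of parameters.

### 5.4 Proof sketch of Theorems 5.1 and 5.2 (full proofs in Appendices B–D)

We view $F$ as a weighted bipartite graph between ports and channels, and sparsify its positive and negative edges separately. In a bipartite graph with edge weights $w$, let $a(e)$ and $b(e)$ be the left and right ends of an edge $e$. Put

$$\nabla_ex=x_{a(e)}-x_{b(e)},\qquad\mathcal E_w(x)=\sum_ew_e(\nabla_ex)^2,\qquad B_\xi(x,y)=\sum_e\xi_e\,x_{a(e)}y_{b(e)}.$$

Call $w'\ge0$ an *$\eta$-approximation* of $w$ if its support lies in that of $w$ and

$$|B_{w'-w}(x,y)|\le\eta\sqrt{\mathcal E_w(x)\,\mathcal E_w(y)}\quad\text{for all functions }x,y\text{ on the vertices}.\tag{9}$$

**Proposition 5.3.** *Consider a weighted bipartite graph with $n$ vertices, and let $\eta\in(0,1)$.*

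*(a) It has an $\eta$-approximation with at most $Cn/\eta^2$ edges.*

*(b) If a finite group acts freely on its vertices, preserving the two sides and the weights, it has an invariant $\eta$-approximation with at most $Cn\log^8(n)/\eta^2$ edges.*

Condition (9) preserves all weighted degrees, so the sparse graph is again the path flow of a network. It also bounds $\delta$, and Corollary 4.2 then applies.

## 6 Conclusion

Measured against the path-norm, a network needs only a bounded number of weights per neuron, or of shared parameters per port, at any depth. The path-magnitudes are enough to choose these weights, provided they are sparsified jointly as a flow.

The results have three limits. First, the path-norm of a trained network can be far larger than its outputs [2], so Theorem 5.1 is a sharp worst-case statement and not a numerical certificate. Second, it is an existence theorem, and we have not analyzed running times. Third, Theorems 5.2 and 5.4(b) leave open the correct power of the logarithm for long kernels.

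# Appendices

## A Proofs for Section 4

**Proof of Theorem 4.1.** Write $P=P^\lambda(\theta)$ and $P'=P^\lambda(\theta')$.

*Step 1: a one-step inequality.* Inequality (6) extends to vectors with entries in $\mathcal H$: apply it to each coordinate of $\mathcal H$ and use Cauchy–Schwarz. For such vectors $g,g'$ and a unit vector $y$, put $t=\|P'^\top y\|\le1$. Then

$$\langle y,Pg-P'g'\rangle=\langle P'^\top y,g-g'\rangle+\langle y,(P-P')g\rangle\le t\|g-g'\|+\sqrt{1-t^2}\;\delta\sqrt{\|g\|^2-\|Pg\|^2}.$$

Applying Cauchy–Schwarz in $\mathbb R^2$ and taking the supremum over $y$ gives

$$\|Pg-P'g'\|^2\le\|g-g'\|^2+\delta^2\big(\|g\|^2-\|Pg\|^2\big).\tag{10}$$

*Step 2: cancellation.* Let $z,z'$ be the signals of the two networks on the input $x$. Put $g_j=\sqrt{\lambda_j}\,\rho_j(z_{u(j)})$, and define $g'$ likewise. By (3), $(Pg)_v=\sqrt{\lambda_v}\,z_v$ and $(P'g')_v=\sqrt{\lambda_v}\,z'_v$.

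Write $|z|_{\rm hid}^2=\sum_{v\in V_{\rm hid}}\lambda_v\|z_v\|^2$, and similarly for inputs and outputs. The gauge condition and the assumptions on $\rho_j$ give

$$\begin{aligned}\|Pg\|^2&=|z|_{\rm hid}^2+|z|_{\rm out}^2,&\|g\|^2&\le|x|_{\rm in}^2+|z|_{\rm hid}^2,\\\|Pg-P'g'\|^2&=|z-z'|_{\rm hid}^2+|z-z'|_{\rm out}^2,\quad&\|g-g'\|^2&\le|z-z'|_{\rm hid}^2.\end{aligned}$$

Substituting in (10) yields $|z-z'|_{\rm out}^2\le\delta^2(|x|_{\rm in}^2-|z|_{\rm out}^2)$. ∎

**The canonical gauge.** By (5), $\sum_{j:u(j)=u}\lambda_j=\pi_u/\alpha_u^2=\lambda_u$, so $\lambda$ is a gauge. Direct substitution gives $P^\lambda(\theta)=P(\theta)$.

Write $P=P(\theta)$ and $\sigma_{vj}=\operatorname{sgn}\theta_{vj}$. For a real vector $g$, put $\bar g_j=g_j/\sqrt{\pi_j}$ and $m_v=(Pg)_v/\sqrt{\pi_v}$. Then $m_v$ is the mean of $\sigma_{vj}\bar g_j$ under the probabilities $F_{vj}/\pi_v$. Expanding the square gives

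$$\|g\|^2-\|Pg\|^2=\sum_{v,j}F_{vj}\,(\bar g_j-\sigma_{vj}m_v)^2.\tag{11}$$

In particular $P$ is a contraction.

**Proof of Corollary 4.2.** In the homogeneous case, rescale the hidden channels of $\theta'$ so that it has the same $\alpha$ as $\theta$. This changes neither $R_{\theta'}$ nor $P(\theta')$. On inputs $\alpha=1$, and on outputs $\alpha=\pi$, so these values already agree.

The two canonical gauges now coincide, with $\lambda_u=\pi_u$ on inputs and $\lambda_v=1/\pi_v$ on outputs. Cauchy–Schwarz and (5) give $\|R_\theta(x)-R_{\theta'}(x)\|_1\le\|\Phi(\theta)\|_1^{1/2}\,|z-z'|_{\rm out}$. Apply (7), and then (5) again. ∎

**Proof of Lemma 4.3.** Assume $\theta\ne\theta'$. Put $\eta_\ell=\|M_\ell-M'_\ell\|/r_\ell$ and $t_\ell=\eta_\ell/\sum_i\eta_i$. Give the channels and ports of layer $\ell$ the value $\lambda_\ell=\lambda_{\ell-1}e^{-2t_\ell}/r_\ell^2$, with $\lambda_0=1$.

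The blocks are then $e^{-t_\ell}M_\ell/r_\ell$ and $e^{-t_\ell}M'_\ell/r_\ell$. A block with $\eta_\ell=0$ has $\delta=0$. Any other block has

$$\delta\le\frac{e^{-t_\ell}\eta_\ell}{1-e^{-2t_\ell}}=\frac{\eta_\ell}{2\sinh t_\ell}\le\frac12\sum_i\eta_i.$$

On the output layer $\lambda^{-1/2}=e\prod_\ell r_\ell$, so (7) gives the claim. ∎

## B Proof of Theorems 5.1 and 5.2

Taking $x$ or $y$ constant in (9) shows that an $\eta$-approximation preserves all weighted degrees. Therefore $\mathcal E_{w'}(x)-\mathcal E_w(x)=-2B_{w'-w}(x,x)$, and

$$(1-2\eta)\,\mathcal E_w\le\mathcal E_{w'}\le(1+2\eta)\,\mathcal E_w.\tag{12}$$

*Step 1: construction.* Split $F=F^++F^-$ according to the signs of the weights. Each part is a bipartite graph with ports on the left and non-input channels on the right. Apply Proposition 5.3(a) to each part with $\eta=\varepsilon/3$. For Theorem 5.2, both parts are $\Gamma$-invariant and we apply part (b) instead.

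Let $F'=F'^++F'^-$ be the result. Put $s=F'/F$ on the support of $F$, and $s=0$ elsewhere. Since $F'$ has the same row and column sums as $F$, the vectors $\alpha,\beta$ also solve (4) for $\theta'=s\odot\theta$.

*Step 2: stability.* The matrix $\mathsf A(\theta')$ is similar, through $\operatorname{diag}(\alpha)$, to the transition matrix of a Markov chain. This chain moves from $v$ to $u(j)$ with probability $F'_{vj}/\pi_v$ and is killed at the inputs. It suffices to show that the set $S$ of channels from which it cannot reach an input is empty.

All the $F'$-flow into $S$ comes from ports that read $S$, and it totals $\sum_{v\in S}\pi_v$. By (5), these ports emit at most that amount, so they send no flow elsewhere. Thus the indicator of $S$ together with its ports has zero energy for $F'$. By (12), it also has zero energy for $F$. So no path of the original network leads from an input into $S$. Since $\alpha>0$, the set $S$ is empty.

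By uniqueness in (4), $\theta'$ has the same $\alpha$ and $\beta$ as $\theta$. Hence it has path-magnitudes $F'$, the same $\pi$, and the same path-norm.

*Step 3: bounding $\delta$.* Let $P=P(\theta)$ and $P'=P(\theta')$, and fix real vectors $g,y$. Keep the notation of (11), and put $\bar y_v=y_v/\sqrt{\pi_v}$ and $m'_j=(P'^\top y)_j/\sqrt{\pi_j}$. For $\sigma=\pm$, define two functions on the vertices:

- $X^\sigma$ equals $\bar g$ on ports and $\sigma m$ on channels;
- $Y^\sigma$ equals $\sigma m'$ on ports and $\bar y$ on channels.

Identity (11), and its transposed version for $P'$, give

$$\sum_\sigma\mathcal E_{F^\sigma}(X^\sigma)=\|g\|^2-\|Pg\|^2,\qquad\sum_\sigma\mathcal E_{F'^\sigma}(Y^\sigma)=\|y\|^2-\|P'^\top y\|^2.$$

Moreover $\langle y,(P'-P)g\rangle=\sum_\sigma\sigma\,B_{F'^\sigma-F^\sigma}(X^\sigma,Y^\sigma)$. By (9), (12) and Cauchy–Schwarz,

$$\delta(P,P')\le\eta/\sqrt{1-2\eta}\le\varepsilon.$$

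Corollary 4.2 completes the proof. ∎

## C Proof of Proposition 5.3(a)

Write $\mathcal E=\mathcal E_w$. Let $\mathcal X$ be the Euclidean space of functions on the vertices, modulo $\ker\mathcal E$, with squared norm $\mathcal E$. Its dimension is at most $n$.

A *circulation* is an edge vector that sums to zero at every vertex. For a circulation $\xi$ and any vertex $c$,

$$B_\xi(x,y)=\sum_e\xi_e\,\nabla_ex\,(y_{b(e)}-y_c)=\sum_e\xi_e\,\nabla_ey\,(x_c-x_{a(e)}),\tag{13}$$

because the terms that depend on only one end of $e$ sum to zero.

The *signed indicator* of a walk counts $+1$ for each left-to-right crossing of an edge and $-1$ for each opposite crossing. A linear combination of signed indicators is a circulation if, at each vertex, the walks starting there and those ending there have equal total coefficients.

We use two published results.

**Fact C.1** ([23, Theorem 3]). *The vertices of any unweighted multigraph can be partitioned into clusters so that at most $1/32$ of the edges join different clusters, and $(y_a-y_b)^2\le C\sum_{\text{edges }cd}(y_c-y_d)^2$ for all $y$ and all $a,b$ in the same cluster.*

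The cited theorem gives, for every large enough $t$, a cut fraction $O(1/t)$ and an effective resistance diameter $O(t^3n/w(E))$. We apply it with constant $t$ and with multiplicities as weights. We first remove loops and isolated vertices, so that $n\le2w(E)$.

**Fact C.2** ([24, Corollary 1.5]). *If $\sum_iv_iv_i^\top=I$ and $\|v_i\|^2\le1/r$ for an integer $r\ge1$, the vectors can be partitioned into $r$ sets, each satisfying $\sum v_iv_i^\top\preceq(4/r)I$.*

### C.1 Reduction to one step

**Lemma C.3.** *Suppose that every weighting with $m\ge m_0$ edges has an $A/\sqrt m$-approximation with at most $(1-\kappa)m$ edges. Then every weighting has an $\eta$-approximation with at most $\max\{m_0,(8A/(\kappa\eta))^2\}$ edges. The same holds for invariant weightings, with orbits of edges in place of edges.*

*Proof.* Repeat the step until the stated size is reached. The errors $\eta_t$ are dominated by a geometric series, so

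$$\sum_t\eta_t\le\frac{\kappa\eta/8}{1-\sqrt{1-\kappa}}\le\frac\eta4.$$

By (12), every intermediate energy is at most $e^{1/2}\mathcal E_w\le2\mathcal E_w$. Summing the inequalities (9) gives the claim. ∎

### C.2 Factorizing the error

**Lemma C.4.** *Consider a graph with $n$ vertices and $m$ edges. There are a subspace $S\subset\mathbb R^m$ of codimension at most $m/16+257n$, and matrices $D_e,Q_e,Q'_e$, with the following properties.*

1. *For $\zeta\in S$,*
$$B_{w\odot\zeta}(x,y)=\sum_e\zeta_e\langle D_ex,Q_ey\rangle=\sum_e\zeta_e\langle D_ey,Q'_ex\rangle.$$
2. *$\sum_e\|D_ex\|^2\le256\,\mathcal E(x)$ for all $x$.*
3. *Each row $q$ of the matrices $Q_e,Q'_e$ satisfies $q(x)^2\le t_q\,\mathcal E(x)$ for all $x$, where $\sum_qt_q\le Cm$.*

*Proof. Step 1: walks.* Let $T$ be a spanning forest of maximum weight. For $i\in\mathbb Z$, let $E_i$ be the set of edges outside $T$ with $4^i\le w_e<4^{i+1}$, and put $\omega_e=4^i$ for these edges. Let $T_i$ consist of the edges of $T$ of weight at least $4^i$. By maximality of $T$, both ends of an edge of $E_i$ lie in one component of $T_i$.

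In each component of $T_i$, fix a tour that crosses every edge twice. List the ends of the edges of $E_i$, with multiplicity, in order of first visit. Cut the list into consecutive *blocks* of 64 entries, the last one possibly shorter. The *root* of a block is the vertex of its first entry.

For $e\in E_i$, define a walk $\gamma_e$. It starts at the root of the block containing the left end of $e$, follows $T_i$ to $a(e)$, crosses $e$, and follows $T_i$ to the root of the block containing the right end. Let $\chi_e$ be its signed indicator. Sums over $f\in\gamma_e$ below run over the steps of the walk.

The blocks occupy non-overlapping stretches of the tours. So for each $i$, the walks $\gamma_e$ with $e\in E_i$ cross a given edge of $T_i$ at most 128 times in total. Summing a geometric series over $i$ gives, for every edge $f$,

$$\sum_e\ \sum_{\text{steps of }\gamma_e\text{ on }f}\sqrt{\omega_e/w_f}\le256.\tag{14}$$

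For $f\notin T$ the left side is at most one.

Call $e\notin T$ *short* if $\sum_{f\in\gamma_e}\sqrt{\omega_e/w_f}\le2$. If $e$ is not short, its steps in $T$ contribute more than one to this sum. By (14), at most $256n$ edges outside $T$ are not short.

For short $e$, put $D_ex=\big((\omega_ew_f)^{1/4}\nabla_fx\big)_{f\in\gamma_e}$. For all other edges put $D_e=0$. Then (14) gives property 2. Cauchy–Schwarz gives, for short $e$,

$$\omega_e(x_a-x_{a'})^2\le2\|D_ex\|^2\quad\text{for all vertices }a,a'\text{ of }\gamma_e.\tag{15}$$

*Step 2: clusters.* Let $H_i$ be the multigraph whose vertices are the blocks of level $i$ and whose edges are the short edges of $E_i$. Partition it by Fact C.1, and choose the root of one block in each cluster as its *center*. Call $e$ *good* if it is short and lies within a cluster, and let $c(e)$ be the center of that cluster.

By (15) and property 2, the function that assigns to each block the value of $x$ at its root has energy at most $512\cdot4^{-i}\mathcal E(x)$ on $H_i$. Fact C.1 and (15) therefore give, for good $e$,

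$$\omega_e(x_a-x_{c(e)})^2\le C\,\mathcal E(x)\quad\text{for every vertex }a\text{ of }\gamma_e.\tag{16}$$

*Step 3: the subspace.* Define $S$ by three families of linear conditions.

- We require $\zeta_e=0$ for every $e\notin T$ that is not good. These are at most $256n+m/32$ conditions.
- For each $i$, we require the flow $(w_e\zeta_e)_{e\in E_i}$, directed from left ends to right ends, to be conserved at every block. In a component with $t\ge1$ listed ends, these $\lceil t/64\rceil$ equations sum to zero, so their rank is at most $t/64$. The total rank is at most $m/32$.
- For $f\in T$, we require $w_f\zeta_f=\sum_{e\text{ good}}w_e\zeta_e\chi_e(f)$. These are at most $n$ conditions.

This gives the stated codimension.

*Step 4: the factorization.* For $\zeta\in S$ we have $w\odot\zeta=\sum_{e\text{ good}}w_e\zeta_e\chi_e$. By conservation at the blocks, the part of this sum that comes from one cluster is a circulation. Apply (13) to each such part, with the center of its cluster. This gives property 1, where for good $e$

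$$Q_ey=\Big(\pm\frac{w_e\,(y_{b(f)}-y_{c(e)})}{(\omega_ew_f)^{1/4}}\Big)_{f\in\gamma_e},\qquad Q'_ex=\Big(\pm\frac{w_e\,(x_{c(e)}-x_{a(f)})}{(\omega_ew_f)^{1/4}}\Big)_{f\in\gamma_e}.$$

The signs are those of the steps. For all other edges put $Q_e=Q'_e=0$.

By (16) and $w_e<4\omega_e$, we may take $t_q=C\sqrt{\omega_e/w_f}$ for the row indexed by $(e,f)$. Good edges are short, so property 3 follows. ∎

### C.3 Partial coloring

**Lemma C.5.** *Let $A_e,Z_e$, for $1\le e\le m$, be matrices with $d$ columns such that $\sum_eA_e^\top A_e\preceq I$ and $d+\sum_e\|Z_e\|_F^2\le t$. Suppose that $M_\zeta=\sum_e\zeta_eA_e^\top Z_e$ is symmetric for all $\zeta$ in a subspace $S$ of codimension at most $m/8$. Then some $\zeta\in S\cap[-1,1]^m$ has at least $m/8$ entries equal to $\pm1$ and satisfies $\lambda_{\max}(M_\zeta)\le19\sqrt{t/m}$.*

*Proof.* Put $K=I+\sum_eZ_e^\top Z_e$ and $\tau=\sqrt{t/m}$. Minimize

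$$\Psi(\zeta,u)=u+\frac1m\operatorname{tr}\big(K(uI-M_\zeta)^{-1}\big)-\frac{17\tau}{m}\|\zeta\|^2$$

over $\zeta\in S\cap[-1,1]^m$ and $u>\lambda_{\max}(M_\zeta)$. Since $K\succeq I$, the function tends to $+\infty$ at both ends of the range of $u$, uniformly in $\zeta$. So a minimizer $(\zeta,u)$ exists. It satisfies

$$\lambda_{\max}(M_\zeta)<u\le\Psi(0,\tau)+17\tau\le19\tau.$$

Put $G=(uI-M_\zeta)^{-1}$ and $X=GKG/m$. Stationarity in $u$ gives $\operatorname{tr}X=1$. The numbers $p_e=\operatorname{tr}(A_eXA_e^\top)$ and $q_e=\operatorname{tr}(Z_eGZ_e^\top)$ therefore satisfy

$$\sum_ep_e\le1,\qquad\sum_eq_e\le\operatorname{tr}(KG)\le\sqrt{\operatorname{tr}K\cdot\operatorname{tr}(GKG)}\le m\tau.$$

Suppose that fewer than $m/8$ entries of $\zeta$ equal $\pm1$. Let $E'$ be the set of indices with $|\zeta_e|<1$ and $q_e\le8\tau$. The vectors of $S$ supported on $E'$ form a space of dimension at least $m/2$.

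The positive semidefinite form $\mathcal Q(\nu)=\|X^{1/2}M_\nu G^{1/2}\|_F^2$ on $\mathbb R^{E'}$ has trace at most $\sum_{e\in E'}p_eq_e\le8\tau$. Hence some unit vector $\nu\in S$ supported on $E'$ has $\mathcal Q(\nu)\le16\tau/m$.

Small moves along $\pm\nu$ are feasible. Since $M_\nu$ is symmetric, the second derivative of $\Psi$ in this direction is

$$2\operatorname{tr}(XM_\nu GM_\nu)-\frac{34\tau}m=2\mathcal Q(\nu)-\frac{34\tau}m<0.$$

This contradicts minimality. ∎

### C.4 Conclusion of the proof

Assume $m\ge5000n$ and put $r=\lfloor m/(5000n)\rfloor$. The forms $\sqrt{w_e}\,\nabla_e$ define vectors $v_e\in\mathcal X$ with $\sum_ev_ev_e^\top=I$. At most $rn$ of them have $\|v_e\|^2>1/r$, and we impose $\zeta_e=0$ on those edges.

Replace each of those vectors by $r$ copies of $v_e/\sqrt r$ and apply Fact C.2. This partitions the remaining edges into $r$ graphs, each with energy at most $(4/r)\mathcal E$.

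Apply Lemma C.4 to each of these graphs. The combined subspace has codimension at most $m/16+258rn\le m/8$. Viewed as operators on $\mathcal X$, the resulting matrices satisfy

$$\sum_eD_e^\top D_e\preceq256I,\qquad\sum_e\big(\|Q_e\|_F^2+\|Q'_e\|_F^2\big)\le\frac4r\,Cm\le C'n.$$

On $\mathcal X\oplus\mathcal X$, put $A_e(x,y)=(D_ex,D_ey)/16$ and $Z_e(x,y)=16\,(Q_ey,Q'_ex)$. For $\zeta$ in the subspace, property 1 gives

$$\langle(x,y),M_\zeta(x',y')\rangle=B_{w\odot\zeta}(x,y')+B_{w\odot\zeta}(x',y).$$

So $M_\zeta$ is symmetric, and its largest eigenvalue is the norm of $B_{w\odot\zeta}$ on $\mathcal X$. Apply Lemma C.5 with $t=Cn$. After replacing $\zeta$ by $-\zeta$ if necessary, at least $m/16$ entries equal $-1$.

Thus $w\odot(1+\zeta)$ is a $C\sqrt{n/m}$-approximation with at most $15m/16$ edges. Lemma C.3 concludes. ∎

## D Proof of Proposition 5.3(b)

Let $\Gamma$ be the group, $n_0=n/|\Gamma|$, and $k=\lceil\log_2n\rceil+2$. Order the $m$ orbits of edges by decreasing weight, breaking ties arbitrarily. The action is free and preserves the two sides. Hence it is free on edges, and distinct edges at a vertex lie in distinct orbits. A walk in the quotient multigraph therefore lifts uniquely once its starting vertex is chosen.

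Call a closed walk *admissible* if it has length at most $2k$, crosses each orbit at most twice, and crosses the last of its orbits in this order exactly once.

**Lemma D.1.** *Any $2kn_0$ orbits contain an admissible closed walk.*

*Proof.* Call a walk in the quotient *monotone* if its edges appear in strictly increasing order. Place a walker on each of the $n_0$ vertices. Go through a set of $m'$ edges in order, each time exchanging the walkers at the two ends. The walkers make $2m'$ steps in total, along monotone walks. So there is a monotone walk of length $k$ whenever $m'\ge kn_0/2$.

Deleting one edge from each such walk shows that any $m'$ edges contain at least $m'-kn_0/2$ monotone walks of length $k$. Apply this after keeping each of the given $2kn_0$ edges independently with probability $1/2$, and take expectations. The given edges contain at least $2^k\cdot kn_0/2>nn_0$ monotone walks of length $k$.

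Lift each walk from a fixed representative of its starting orbit. Two distinct lifts then have the same start and the same end. Remove their common final segment. What remains of them ends with two distinct edges at one vertex, hence with two distinct orbits. The later of these orbits occurs only once in the two walks and comes after all their other orbits. So the two walks form an admissible closed walk. ∎

For an orbit $e$ or a set of orbits $H$, write $\mathcal E_e$ or $\mathcal E_H$ for the corresponding part of the energy. Assume $m\ge8kn_0$ and put $t=\lfloor m/(8kn_0)\rfloor$.

*Step 1: most orbits have small energy.* Go through the orbits in order, adding each to a set $H$ unless this creates an admissible closed walk. By Lemma D.1, $|H|<2kn_0$.

If an orbit $e$ is rejected, the ends of one of its edges are joined by a walk of length less than $2k$. This walk uses orbits of $H$ of weight at least $w_e$, each at most twice. Cauchy–Schwarz, summed over the translates of the walk, gives $\mathcal E_e\le4k\,\mathcal E_H$.

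Set $H$ aside and repeat, $t$ times in all. This sets aside at most $m/4$ orbits. Every remaining orbit satisfies $\mathcal E_e\le(4k/t)\mathcal E$.

*Step 2: invariant circulations.* From the remaining orbits, extract admissible closed walks with disjoint sets of orbits, until fewer than $2kn_0\le m/4$ orbits are left. This yields at least $m/(4k)$ walks. For each such walk $\gamma$, the energy of its orbits satisfies $\mathcal E_\gamma\le(8k^2/t)\mathcal E$.

Let $\chi_\gamma$ be the sum of the signed indicators of all translates of $\gamma$. Put

$$\tau_\gamma=\min_{f:\chi_\gamma(f)\ne0}\frac{w_f}{|\chi_\gamma(f)|},\qquad\xi_\gamma=\tau_\gamma\chi_\gamma.$$

Then $\xi_\gamma$ is invariant and $|\xi_\gamma|\le w$, with equality on some orbit. Since $\chi_\gamma=\pm1$ on the last orbit, $\tau_\gamma$ is at most every weight on $\gamma$.

Apply (13) to one translate, with $c$ a vertex of that translate. Its contribution to $B_{\xi_\gamma}(x,y)$ is at most

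$$\tau_\gamma\Big(\sum_f|\nabla_fx|\Big)\Big(\sum_f|\nabla_fy|\Big)\le2k\Big(\sum_fw_f(\nabla_fx)^2\Big)^{1/2}\Big(\sum_fw_f(\nabla_fy)^2\Big)^{1/2}$$

in absolute value, where the sums run over its steps. Summing over the translates gives

$$|B_{\xi_\gamma}(x,y)|\le4k\sqrt{\mathcal E_\gamma(x)\,\mathcal E_\gamma(y)}.$$

*Step 3: random signs.* Let $N_\gamma$ be the operator of $B_{\xi_\gamma}$ on $\mathcal X$. By Step 2, both $\|N_\gamma x\|^2$ and $\|N_\gamma^\top x\|^2$ are at most $(128k^4/t)\,\mathcal E_\gamma(x)$. The walks use disjoint orbits, so $\sum_\gamma N_\gamma^\top N_\gamma$ and $\sum_\gamma N_\gamma N_\gamma^\top$ have norm at most $v=128k^4/t$.

Under these two bounds, the matrix Rademacher inequality [25, Theorem 4.1.1] states that independent uniform signs $\sigma_\gamma$ satisfy

$$\mathbb E\Big\|\sum_\gamma\sigma_\gamma N_\gamma\Big\|\le\sqrt{2v\log(2n)}\le Ck^3\sqrt{n_0/m}.$$

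Fix signs that achieve this bound. For each $\gamma$, at least one of $w\pm\xi_\gamma$ vanishes on an orbit of $\gamma$. After reversing all signs if necessary, $w+\sum_\gamma\sigma_\gamma\xi_\gamma$ is non-negative, invariant, and zero on at least $m/(8k)$ orbits.

Lemma C.3, with $A=Ck^3\sqrt{n_0}$ and $\kappa=1/(8k)$, leaves at most $Cn_0k^8/\eta^2$ orbits. ∎

## E Proofs of Theorem 5.4 and Corollary 5.5

We use Khintchine's inequality with its optimal constant [26]: for independent uniform signs $x_i$, we have $\mathbb E|\sum_ia_ix_i|\ge\|a\|_2/\sqrt2$.

**Proof of Theorem 5.4(a).** Take (8) with $k=\lfloor1/(128\varepsilon^2)\rfloor\ge1$ and $h=\lfloor(N-k-1)/2\rfloor\ge N/3$.

The error has the form $\sum_jg_j(x,y_j)$, with one term per hidden neuron. On the unit cube it is at most $2h\varepsilon$ in absolute value. Comparing its maximum and minimum over $y\in\{\pm1\}^h$ gives

$$\sum_j|g_j(x,1)-g_j(x,-1)|\le4h\varepsilon.$$

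Let $r_j$ be the number of inputs $x_i$ that $\theta'$ disconnects from neuron $j$. The $j$-th difference equals $1+\frac1k\sum_ix_i$ minus a function of the connected inputs.

Take $x$ uniform on $\{\pm1\}^k$ and condition on the connected inputs. For a symmetric variable $Z$ we have $\mathbb E|c+Z|\ge\mathbb E|Z|$. So the $j$-th difference has mean absolute value at least

$$\frac{\sqrt{r_j/2}}{k}\ge\frac{r_j}{k\sqrt{2k}}.$$

Hence $\sum_jr_j\le4\sqrt2\,h\varepsilon k^{3/2}\le hk/2$, and at least $hk/2\ge N/(C\varepsilon^2)$ weights remain. ∎

**Proof of Theorem 5.4(b).** Let each of the $|\Gamma|$ outputs be the mean of the $|\Gamma|$ inputs, so that $\|\Phi(\theta)\|_1=|\Gamma|$. Consider a kernel with fewer than $d$ taps, and let $c$ be the sum of its coefficients. Some non-trivial character $\chi$ of $\Gamma$ equals one on all the taps.

The kernel maps $\mathbf 1$ to $c\mathbf 1$ and $\chi$ to $c\chi$. The original network maps them to $\mathbf 1$ and $0$. On one of these two inputs, the error is at least $\max(|1-c|,|c|)\,|\Gamma|\ge|\Gamma|/2$. ∎

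**Proof of Corollary 5.5.** *Upper bound.* Apply Theorem 5.1 with accuracy $\varepsilon/2$, and rescale the hidden neurons so that $\alpha_v=1$. All weights now lie in $[-1,1]$. The derivative of the path-norm with respect to an absolute weight is $\alpha_u\beta_v\le1$, and it does not increase when weights shrink.

Round the weights towards zero, to multiples of $\varepsilon/(2N^2)$. There are at most $N^2$ weights and biases, so the path-norm drops by at most $\varepsilon/2$. This drop equals the path-metric, and (2) bounds the additional error by $\varepsilon/2$.

Each of the $CN/\varepsilon^2$ remaining weights is described, with its position, by $C\log(N/\varepsilon)$ bits. The activations take $N$ further bits.

*Lower bound.* Put $d=\lfloor N/2\rfloor$, $k=\lfloor1/(25\varepsilon^2)\rfloor$ and $b=\lfloor d/k\rfloor\ge8\sqrt N$. Choose $k$ disjoint groups of $b$ inputs. Connect each output to one input of each group, with weight $1/(dk)$. These linear networks have path-norm one and are indexed by the words of $\{1,\dots,b\}^{dk}$.

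A Hamming ball of radius $dk/2$ contains at most $2^{dk}b^{dk/2}$ words. So there are at least $(b/4)^{dk/2}$ words at mutual distance at least $dk/2$.

Suppose two of these words differ in $t_i\le k$ places at output $i$. Khintchine's inequality bounds the distance between their functions from below by

$$\sum_i\frac{\sqrt{t_i}}{dk}\ge\frac{\sum_it_i}{dk^{3/2}}\ge\frac1{2\sqrt k}>2\varepsilon.$$

Therefore $\log\mathcal N(\varepsilon)\ge\frac{dk}2\log(b/4)\ge N\varepsilon^{-2}\log(N/\varepsilon)/C$. ∎
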